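\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lin}{\mathrm{lin}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\KL}{KL}

\title{Optimal Generalization Bounds for Few-Shot Meta-Learning\\ via Two-Level Leave-One-Out Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many tasks, and how many examples of each, are needed to learn a new task from few examples? We answer this question for distribution-free, noiseless classification. Every family of hypothesis classes has a combinatorial \emph{task dimension} $k$, which is finite exactly when meta-learning is possible. With enough training tasks, $k+1$ examples per task give $m$-shot error $O(k/m)$ for every $m$. For $k\ge2$, no number of examples per task improves on this order. With $l$ tasks of $n>k$ examples and a \emph{shared dimension} $D$, the worst-case minimax error is, up to universal constants,
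\[
\min\Big\{1,\ \frac{k+D}{m},\ \frac km+\frac{D}{l\min\{n,m\}}+\frac kn\Big(\frac Dl\Big)^{1/(k+1)}\Big\}.
\]
With $n\le k$, meta-training can be useless. We also find the minimax error for halfspaces over a shared linear representation, prove a PAC-Bayes certificate that needs only $k+1$ examples per task, and show that no bounded number of examples per task suffices in the agnostic case.
\end{abstract}

\section{Introduction}

Meta-learning uses data from many related tasks to reduce the data needed for a new one \cite{Baxter00,Finn17}. Three sample sizes are involved: the number $l$ of training tasks, the number $n$ of examples in each, and the number $m$ of examples available for the new task. A theory of meta-learning should say how the error on the new task depends on all three.

Farid and Majumdar \cite{Farid21} bound this error by treating two levels separately. Stability controls generalization within a task, and PAC-Bayes theory controls generalization across tasks. Their aim is a strong guarantee in the few-shot regime. Like most bounds in this area, theirs requires each training task to be at least as large as the test task, and it does not say what the best possible guarantee is.

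The hardest regime is that of very many, very small training tasks. No such task can be learned accurately, and the $m$-shot error of a candidate learner cannot be measured on any of them. Two recent papers show that meta-learning is still possible when the classes have a finite Helly-type number \cite{Aliakbarpour24,Alon24}. That number can be infinite in VC dimension one. These results do not determine what is possible for general classes, or how the number of tasks trades against their size.

We show that no Helly-type condition is needed to predict well on a new task, and we determine the trade-off. Our meta learner does not select a hypothesis class. It learns to grade the labelings of $n$ points by an algebraic measure of complexity. The base learner averages these grades over all $n$-subsets of its own, larger sample. At each level, a dimension count bounds the leave-one-out error. The counts lose no logarithmic factors.

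\textbf{Contributions.} First, we characterize few-shot meta-learnability for every family of classes, finite or infinite, binary or multiclass, and show that $k+1$ examples per training task always suffice (Theorem~\ref{thm:char}). Second, we find the minimax error as a function of $(l,n,m,k,D)$ up to universal constants (Theorem~\ref{thm:rate}). Third, we give a data-dependent guarantee in the style of \cite{Farid21} that certifies $m$-shot error from tasks with as few as $k+1$ examples (Theorem~\ref{thm:cert}). Fourth, we determine the minimax error for linear representations (Theorem~\ref{thm:lin}). This shows that the exponential number of tasks in \cite{Aliakbarpour24} is unavoidable. Finally, we prove that the noiseless assumption cannot be dropped from the first two results (Theorem~\ref{thm:noise}).

\section{Problem formulation}

\textbf{Tasks and environments.} Let $\X$ be a domain and $\Y$ a finite label set. A \emph{task} is a distribution $P$ on $\X\times\Y$, and an \emph{environment} is a distribution $Q$ over tasks. Different tasks may have different marginals on $\X$. An \emph{$n$-sample from $Q$} is obtained by drawing $P\sim Q$ and then $n$ independent examples from $P$. Prior knowledge is a nonempty family $\HH$ of nonempty classes $H\subseteq\Y^\X$ \cite{Baxter00}. For instance, each class may consist of the classifiers reachable from one initialization or built on one representation. Put
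\[
L_Q(H)=\EE_{P\sim Q}\inf_{h\in H}P\big(h(x)\ne y\big).
\]
The environment is \emph{realizable} if $L_Q(H)=0$ for some $H\in\HH$.

\textbf{Meta-learning.} The learner receives $l$ independent $n$-samples from $Q$. It then receives an independent $(m+1)$-sample whose last label is hidden, and predicts that label. We call the last point the \emph{query}. The learner may be randomized and need not use a member of $\HH$. We study
\[
R_\HH(l,n,m)=\inf_{\text{learners}}\ \sup_{Q\text{ realizable}}\ \Pr[\text{the prediction is wrong}].
\]
The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants. We write $[s]=\{1,\dots,s\}$, $\binom r{\le k}=\sum_{j\le k}\binom rj$, and $\sign(0)=+1$.

\textbf{Joint shattering.} A nonempty set $C\subseteq\Y^T$ is a \emph{pseudo-cube} if for all $y\in C$ and $j\in T$, some member of $C$ differs from $y$ exactly in coordinate $j$ \cite{Daniely14}. For binary labels this means $C=\Y^T$. A set $U\subseteq\Y^J$ \emph{shatters} $T\subseteq J$ if its projection $U|_T$ contains a pseudo-cube. For finite lists of points $x^1,\dots,x^t$, let
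\[
U(x^1,\dots,x^t)=\big\{(h_1(x^1),\dots,h_t(x^t)):\ H\in\HH,\ h_1,\dots,h_t\in H\big\}.
\]
This is a set of label vectors with one coordinate for each entry of each list. We assume that it depends measurably on the points, and that the losses we integrate are measurable. Finite sets $T_1,\dots,T_t\subseteq\X$, which may overlap or be empty, are \emph{jointly shattered} if $U(T_1,\dots,T_t)$ contains a pseudo-cube. This property survives passing to subsets and splitting a set into pieces.

\begin{definition}[Task and Shared Dimensions]
For $k\ge0$, let $N_k$ be the supremum of the number of jointly shattered sets of size $k+1$. The \emph{task dimension} $k(\HH)$ is the least $k$ with $N_k<\infty$, or $\infty$ if there is none. The \emph{shared dimension} at level $k$ is
\[
D_k(\HH)=\sup\sum_i\psi_k(|T_i|),\qquad \psi_k(r)=r-\log_2\binom r{\le k},
\]
where the supremum is over all finite jointly shattered sequences.
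\end{definition}

Thus $D_k$ counts the label bits in excess of Sauer's bound. The function $\psi_k$ vanishes for $r\le k$ and is at most $r$. Splitting each set into pieces of size $k+1$ therefore gives
\begin{equation}\label{eq:DN}
D_k\le 2(k+1)N_k .
\end{equation}
If $\HH$ is a finite family of binary classes of VC dimension at most $k$, Sauer's lemma gives $\prod_i2^{|T_i|}\le|\HH|\prod_i\binom{|T_i|}{\le k}$. Hence $D_k\le\log_2|\HH|$. In this case $k(\HH)$ is the largest VC dimension of a member of $\HH$.

\section{Related work}

\textbf{Generalization bounds for meta-learning.} Baxter \cite{Baxter00} introduced the model and proved uniform convergence bounds. Later bounds use stability \cite{Maurer05}, PAC-Bayes theory \cite{Pentina14,Amit18}, both together \cite{Farid21}, or mutual information \cite{Chen21,Hellstrom22}. They cover general bounded losses and practical algorithms, but do not identify the minimax error. Upper and lower bounds are known for linear regression under assumptions on the covariates and the tasks \cite{Tripuraneni21}.

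\textbf{Few examples per task.} Yang, Hanneke and Carbonell \cite{Yang11} show that a prior over one class of VC dimension $k$ is identifiable from $k$ examples per task when all tasks share a marginal. The closest work is by Aliakbarpour et al.\ \cite{Aliakbarpour24}. They characterize multitask learning by the total size of jointly shattered sets. They also reduce improper meta-learning to it when each training task is large enough to be learned. For smaller tasks they assume that every non-realizable sample has a non-realizable subsample of bounded size. This lets them learn a linear representation $\RR^d\to\RR^k$ to error $\varepsilon$ from $dk^2\cdot O(\log(1/\varepsilon)/\varepsilon)^{k+2}$ tasks of size $k+2$.

Alon et al.\ \cite{Alon24} study empirical risk minimizers that select a class from a finite family. They show that bounded task size suffices for all such learners exactly when a relative dual Helly number is finite. They also show that their notion of learnability can be independent of ZFC for infinite families. We ask only for good predictions on the new task, and neither obstacle arises for this goal.

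\textbf{Leave-one-out and algebraic methods.} Our learners descend from the one-inclusion algorithm \cite{Haussler94}. The link between shattering and polynomial interpolation goes back to Frankl and Pach, Gurvits, and Smolensky; see \cite{Moran15}. Its multiclass form is due to Hanneke et al.\ \cite{Hanneke26}, and Lemma~\ref{lem:basis} is a version of their result. Step~1 of Lemma~\ref{lem:base} is the counting argument of Pabbaraju \cite{Pabbaraju26}. Learning constraints on small tuples and imposing them on a large sample resembles pattern avoidance in universal learning \cite{Bousquet21}. Random subsampling of a larger sample also appears in \cite{Aliakbarpour24}. The new ingredients here are gradings, the two inequalities that learn them and transfer them to larger samples, and the matching lower bound.

\section{Optimal bounds on meta-learning}

We first prove one bound for each level and then combine them.

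\subsection{Preliminaries: gradings and the two levels}

\subsubsection{Polynomials and gradings}

Let $J$ be finite. A \emph{monomial} on $\Y^J$ is a function $\chi(y)=\one[y_T=a]$, with \emph{support} $\supp\chi=T\subseteq J$ and \emph{degree} $|T|$. A polynomial of degree at most $j$ is a real linear combination of monomials of degree at most $j$. Order the monomials by degree, breaking ties in a fixed way. For $U\subseteq\Y^J$, let $\B(U)$ consist of the monomials whose restriction to $U$ is not a linear combination of restrictions of earlier monomials.

\begin{lemma}[Monomial Basis]\label{lem:basis}
The set $\B(U)$ is a basis of $\RR^U$, so $|\B(U)|=|U|$. If $U'\subseteq U$ then $\B(U')\subseteq\B(U)$. The support of each member of $\B(U)$ is shattered by $U$.
\end{lemma}
\begin{proof}
See Appendix~\ref{ap:basis}.
\end{proof}

\begin{definition}[Grading]
A \emph{grading} is a map $g:\Y^n\to\{0,\dots,n\}$ such that, for each $j$, every real function on $\{y:g(y)\le j\}$ is the restriction of a polynomial of degree at most $j$. A \emph{grader} assigns a random grading $g_x$ to each $x\in\X^n$.
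\end{definition}

A \emph{weight} is a nondecreasing function $w$ on the nonnegative integers with $w(0)=0$. The \emph{cost} of a grader in $Q$ is $\EE\,w(g_x(y))$, where $(x,y)$ is an $n$-sample from $Q$. We will use the identity
\begin{equation}\label{eq:layers}
w(r)=\sum_{j\ge0}\big(w(j+1)-w(j)\big)\one[r>j].
\end{equation}
We will also use the following fact. If a finite set is ordered by decreasing probability under $\mu$, then $\mu$ is a nonnegative combination of indicators of initial segments.

\subsubsection{The base level}

Let $M=m+1\ge n$, and let $I$ be a uniformly random $n$-subset of $[M]$. Define $\Psi(s)=\EE\,w(|I\cap[s]|)$. A continuous, concave, nondecreasing function $f$ on $[0,\infty)$ is \emph{admissible} for $w$ if
\[
s/M\le f(\Psi(s))\qquad\text{for }s=0,\dots,M.
\]

\begin{lemma}[From $n$ Examples to $m$ Shots]\label{lem:base}
Suppose that $u\mapsto a+bu$ is admissible. Every grader can be converted into an $m$-shot learner whose error in every environment is at most $a+b\cdot(\text{cost of the grader})$.
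\end{lemma}
\begin{proof}
The learner inserts the query at a uniformly random position among its $m$ points, obtaining $x\in\X^M$. For $y\in\Y^M$, let $\Phi(y)=\EE\,w(g_{x_I}(y_I))$, where the expectation is over $I$ and the grader. A \emph{rule} predicts each coordinate of $y$ from the other $M-1$. We claim that some randomized rule makes at most $M(a+b\Phi(y))$ mistakes in expectation, for every $y\in\Y^M$.

The learner applies this rule at the position of the query. That position is uniform and independent of $(x,y)$, so the error is at most $a+b\,\EE\Phi(y)$. Each $(x_I,y_I)$ is an $n$-sample from the environment, so $\EE\Phi(y)$ is the cost. It remains to prove the claim.

By the minimax theorem for finite games, it suffices to find, for each distribution $\mu$ on $\Y^M$, a rule that satisfies the bound on average over $\mu$. Order $\Y^M$ by decreasing $\mu$, and predict the label that gives the earliest completion. It suffices to prove the bound summed over an arbitrary initial segment $U$.

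\textbf{Step 1.} Fix a coordinate $i$. The rule is correct at $i$ on exactly one member of $U$ for each member of $U|_{[M]\setminus\{i\}}$. The monomials in $\B(U)$ whose supports omit $i$ are linearly independent functions on this projection, so their number is at most its size. Hence the number of members of $U$ with a mistake at $i$ is at most $|\{\chi\in\B(U):i\in\supp\chi\}|$. Summing over $i$, the total number of mistakes on $U$ is at most
\begin{equation}\label{eq:step1}
\sum_{\chi\in\B(U)}\deg\chi\ \le\ M\sum_{\chi\in\B(U)}\big(a+b\Psi(\deg\chi)\big).
\end{equation}

\textbf{Step 2.} Fix $I$, a grading $g$, and $j\ge0$. Let $U'=\{y\in U:g(y_I)\le j\}$. Suppose that $|I\cap\supp\chi|>j$. Factor $\chi$ into a monomial in the coordinates $I$ and a monomial in the others. On $U'$, the first factor equals a polynomial of degree at most $j$ in $y_I$. So $\chi$ agrees on $U'$ with a polynomial of smaller degree, and $\chi\notin\B(U')$. By Lemma~\ref{lem:basis},
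\begin{equation}\label{eq:step2}
\big|\{\chi\in\B(U):|I\cap\supp\chi|>j\}\big|\le|\B(U)\setminus\B(U')|=\big|\{y\in U:g(y_I)>j\}\big|.
\end{equation}

\textbf{Step 3.} Take $g=g_{x_I}$ in \eqref{eq:step2}, sum over $j$ using \eqref{eq:layers}, and take expectations. This gives
\[
\sum_{\chi\in\B(U)}\Psi(\deg\chi)\le\sum_{y\in U}\Phi(y).
\]
Since $b\ge0$ and $|\B(U)|=|U|$, the right side of \eqref{eq:step1} is at most $M\sum_{y\in U}(a+b\Phi(y))$.
\end{proof}

\subsubsection{The meta level}

Let $W$ be the maximum of $\sum_iw(|T_i|)$ over jointly shattered sets $T_1,\dots,T_{l+1}$, each of size at most $n$. We allow $l=0$.

\begin{lemma}[Learning a Grader]\label{lem:meta}
There is a map from $l$ training samples to graders whose expected cost is at most $W/(l+1)$ in every realizable environment.
\end{lemma}
\begin{proof}
Put $t=l+1$. Fix $x^1,\dots,x^t\in\X^n$ and let $V=U(x^1,\dots,x^t)$. Write label vectors as $y=(y^1,\dots,y^t)$, and let $y^{-i}$ omit block $i$. A \emph{scheme} assigns a grading $g_{i,y^{-i}}$ to each $i$ and $y^{-i}$. We claim that some randomized scheme satisfies
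\begin{equation}\label{eq:scheme}
\EE\sum_{i=1}^tw\big(g_{i,y^{-i}}(y^i)\big)\le W\qquad\text{for all }y\in V.
\end{equation}

Fix such a scheme for each possible $V$. Given the training samples and $x\in\X^n$, the grader inserts $x$ at a uniformly random position $i$ among the training lists. It outputs $g_{i,y^{-i}}$, where $y^{-i}$ consists of the training labels. When $x$ comes from a fresh $n$-sample, the resulting $t$ samples are i.i.d.\ and independent of $i$. By realizability their labels lie in $V$ almost surely. So \eqref{eq:scheme} bounds the expected cost by $W/t$.

\textbf{Step 1.} By the minimax theorem, it suffices to prove \eqref{eq:scheme} on average over any given distribution $\mu$ on $V$. Order $V$ by decreasing $\mu$. For each $i$ and $y^{-i}$, the \emph{fiber} $F\subseteq\Y^n$ consists of the blocks that complete $y^{-i}$ to a member of $V$. It inherits the order. For $a\in F$, let $g_{i,y^{-i}}(a)$ be the least degree of a polynomial that is nonzero at $a$ and zero on all earlier members of $F$. Outside $F$, assign the grade $n$.

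This is a grading. For $j<n$, the polynomials just described form a triangular system on the set of blocks of grade at most $j$. For $j=n$ there is nothing to check. Moreover, let $F'$ be an initial segment of $F$. The polynomials of degree at most $j$, restricted to $F'$, form a space of dimension
\begin{equation}\label{eq:rank}
\big|\{a\in F':g_{i,y^{-i}}(a)\le j\}\big|,
\end{equation}
because appending $a$ raises this dimension by one exactly when its grade is at most $j$.

\textbf{Step 2.} Let $U$ be an initial segment of $V$, and fix $i$ and $j$. Consider the functions on $U$ that, for each fixed $y^{-i}$, are polynomials of degree at most $j$ in $y^i$. The set $U$ meets each fiber in an initial segment. By \eqref{eq:rank}, these functions form a space of dimension $|\{y\in U:g_{i,y^{-i}}(y^i)\le j\}|$.

Let $\deg_i\chi$ be the number of coordinates of $\supp\chi$ in block $i$. The monomials $\chi\in\B(U)$ with $\deg_i\chi\le j$ are linearly independent members of this space. Taking complements,
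\[
\big|\{y\in U:g_{i,y^{-i}}(y^i)>j\}\big|\le\big|\{\chi\in\B(U):\deg_i\chi>j\}\big|.
\]

\textbf{Step 3.} Sum over $j$ using \eqref{eq:layers}, and then over $i$:
\[
\sum_{y\in U}\sum_iw\big(g_{i,y^{-i}}(y^i)\big)\le\sum_{\chi\in\B(U)}\sum_iw(\deg_i\chi)\le W|U|.
\]
For the last inequality, each support is shattered by $V$ (Lemma~\ref{lem:basis}). It cannot contain two copies of a point within one block, so it defines jointly shattered sets of sizes $\deg_i\chi$. Combining initial segments gives the bound on average over $\mu$.
\end{proof}

\subsection{Meta-learning bounds}

The full algorithm learns a grader by Lemma~\ref{lem:meta} and passes it to the base learner of Lemma~\ref{lem:base}.

\begin{theorem}[General Guarantee]\label{thm:master}
Let $l\ge0$ and $1\le n\le m+1$. For every family $\HH$, every weight $w$ and every admissible $f$,
\[
R_\HH(l,n,m)\le f\big(W/(l+1)\big).
\]
\end{theorem}
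\begin{proof}
Every affine majorant $a+bu$ of $f$ on $[0,\infty)$ has $b\ge0$ and is admissible. The two lemmas give error at most $a+bW/(l+1)$. The function $f$ is the infimum of its affine majorants.
\end{proof}

For the weight $w(r)=r$, the function $f(u)=u/n$ is admissible. Therefore
\begin{equation}\label{eq:linear}
R_\HH(l,n,m)\le\frac{\max\sum_i|T_i|}{n(l+1)}\qquad(n\le m+1),
\end{equation}
where the maximum is over $l+1$ jointly shattered sets. With $l=0$ and $n=m+1$, this is the one-inclusion bound for a learner that ignores the training tasks.

The next lemma is a standard lower bound based on unseen points. Call $T_1,\dots,T_t$ \emph{anchored} if there are labeled examples $z_1,\dots,z_t$ and a pseudo-cube on $(T_1,\dots,T_t)$ with the following property. Each member of the pseudo-cube is realized by some $h_1,\dots,h_t$ from a single class, with $h_i$ correct on $z_i$.

\begin{lemma}[Unseen Points]\label{lem:unseen}
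If $T_1,\dots,T_t$ are anchored, $p\in(0,1]$ and $p\max_i|T_i|\le1$, then
\begin{equation}\label{eq:unseen}
R_\HH(l,n,m)\ge\frac p{2t}\,(1-p)^m\Big(1-\frac{\min\{1,np\}}t\Big)^l\sum_i|T_i|.
\end{equation}
In particular, if $t=l+1$ and all $|T_i|\le m+1$, then
\begin{equation}\label{eq:unseen2}
R_\HH(l,n,m)\ge\frac{\sum_i|T_i|}{15(l+1)(m+1)}.
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{ap:unseen}.
\end{proof}

\begin{theorem}[Characterization of Few-Shot Meta-Learnability]\label{thm:char}
Let $\HH$ be any family and $k=k(\HH)$. For all $l,n,m\ge1$,
\[
R_\HH(l,n,m)\ge\frac1{15}\min\Big\{1,\frac{k-1}{m+1}\Big\}.
\]
If $k<\infty$ and $n\ge k+1$, then
\[
R_\HH(l,n,m)\le\frac k{m+1}+\Big(\frac{N_k}{l+1}\Big)^{1/(k+1)}.
\]
\end{theorem}
\begin{proof}
For the upper bound we may assume $k\le m$ and, by discarding examples, $n=k+1$. Take $w(r)=\one[r>k]$, so that $W\le N_k$. For $s>k$ we have $\Psi(s)=\binom s{k+1}/\binom M{k+1}\ge((s-k)/M)^{k+1}$. Hence $f(u)=k/M+u^{1/(k+1)}$ is admissible, and Theorem~\ref{thm:master} applies.

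For the lower bound we may assume $k\ge2$. By the definition of $k$, there are $l+1$ jointly shattered sets of size $\min\{k,m+2\}$. Choose one point in each, and label these points according to one member of the pseudo-cube. The members that agree with these labels form a pseudo-cube on the remaining points. The remaining sets are therefore anchored, and \eqref{eq:unseen2} applies.
\end{proof}

If $k=\infty$, no amount of data brings the error below $1/15$. If $2\le k<\infty$, the error as $l\to\infty$ has order $\min\{1,k/m\}$ for every $n\ge k+1$. Larger training tasks can reduce the number of tasks needed, but they do not change the order of this limit.

To find how much they help, we use a weight that is positive just above $k$ and eventually linear. Let $w_k(r)=0$ for $r\le k$, and let $w_k(r)=\max\{2^{-k-1},\,r/6-k\}$ for $r>k$.

\begin{lemma}[Subsampling]\label{lem:hyper}
We have $w_k\le\psi_k$. For $k<n\le m+1$, the following function is admissible for $w_k$:
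\[
f_k(u)=\frac k{m+1}+\frac{12u}n+\frac{71(k+1)}n\,u^{1/(k+1)}.
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{ap:hyper}.
\end{proof}

\begin{theorem}[Minimax Error of Meta-Learning]\label{thm:rate}
For positive integers $k,D,l,n,m$, define
\[
F_{k,D}(l,n,m)=
\begin{cases}
\min\Big\{1,\ \dfrac{k+D}m\Big\},& n\le k,\\[3mm]
\min\Big\{1,\ \dfrac{k+D}m,\ \dfrac km+\dfrac D{l\min\{n,m\}}+\dfrac kn\Big(\dfrac Dl\Big)^{1/(k+1)}\Big\},& n>k.
\end{cases}
\]
\begin{enumerate}
\item[(a)] Every family with $D_k(\HH)\le D$ satisfies $R_\HH(l,n,m)\lesssim F_{k,D}(l,n,m)$.
\item[(b)] There is a family of $2^D$ binary classes of VC dimension $k$ such that $R_\HH(l,n,m)\gtrsim F_{k,D}(l,n,m)$ for all $l,n,m$. This family has $D_k(\HH)\le D$.
\end{enumerate}
\end{theorem}
\begin{proof}
Since $\psi_k(r)\ge r/6-k$, a single shattered set has size at most $6(k+D)$. Ignoring the training tasks and using \eqref{eq:linear} gives error at most $6(k+D)/(m+1)$. This settles (a) when $n\le k$. If $m\le k$, then $F_{k,D}=1$.

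If $k<n\le m$, Theorem~\ref{thm:master} and Lemma~\ref{lem:hyper} give error at most $f_k(D/l)$, as required. If $k<m<n$, keep $m$ examples per task. The last term of $f_k(D/l)$ is then absorbed by the other two, because the AM--GM inequality gives
\begin{equation}\label{eq:amgm}
(k+1)u^{1/(k+1)}\le k+u.
\end{equation}
Part (b) is proved in Section~\ref{sec:hard}.
\end{proof}

To read the formula, suppose $k<n\le m\le D$. Without meta-training, the error can be constant. Once $l$ exceeds $D/n$, it falls like $D/(nl)$, so only the total number of examples matters. This continues until the error reaches order $k/n$, the accuracy available within one training task. After that, each halving of the error multiplies the number of tasks by about $2^{k+1}$, until the error reaches order $k/m$.

\subsection{A PAC-Bayes certificate}

The base learner can also be combined with PAC-Bayes theory at the meta level, following the design of \cite{Farid21}. No realizability is needed. Let $\widehat L(H,S)$ be the least fraction of mistakes that a member of $H$ makes on the sample $S$.

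\begin{lemma}[Grader of a Fixed Class]\label{lem:fixed}
Every binary class $H$ of VC dimension at most $k$ has a grader with $w_k(g_x(y))\le n\widehat L(H,(x,y))$ for all $(x,y)\in\X^n\times\Y^n$.
\end{lemma}
\begin{proof}
See Appendix~\ref{ap:fixed}.
\end{proof}

\begin{theorem}[Certificate from Small Tasks]\label{thm:cert}
Let $H_\theta$ be binary classes of VC dimension at most $k$, and let $\pi$ be a fixed prior on $\theta$. Let $k<n\le m+1$, $l\ge8$ and $\delta\in(0,1)$. In any environment, with probability at least $1-\delta$ over the training samples $S_1,\dots,S_l$, the following holds for every posterior $\rho$. Put
\[
\eta=\frac2l\sum_{i=1}^l\EE_{\theta\sim\rho}\widehat L(H_\theta,S_i)+\frac{2\KL(\rho\|\pi)+2\ln(2\sqrt l/\delta)}l .
\]
Then a learner determined by $\rho$ and $\eta$ has $m$-shot error at most
\[
\frac k{m+1}+12\eta+\frac{71(k+1)}n\,(n\eta)^{1/(k+1)}.
\]
\end{theorem}
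\begin{proof}
Let $\hat p$ and $p$ be the empirical and true means of $\EE_{\theta\sim\rho}\widehat L(H_\theta,S)$ over $n$-samples $S$. Maurer's inequality \cite{Maurer04} states that, with probability at least $1-\delta$, every $\rho$ satisfies
\[
\mathrm{kl}(\hat p\|p)\le\beta:=\big(\KL(\rho\|\pi)+\ln(2\sqrt l/\delta)\big)/l .
\]
For $p\ge\hat p$ we have $\mathrm{kl}(\hat p\|p)\ge(p-\hat p)^2/(2p)$. Hence $p\le2\hat p+2\beta=\eta$. Draw $\theta\sim\rho$ and use the grader of Lemma~\ref{lem:fixed}. Its cost is at most $n\eta$. Apply Lemma~\ref{lem:base} with the tangent to $f_k$ at $n\eta$.
\end{proof}

\section{Examples}

The first example completes Theorem~\ref{thm:rate}. The second treats the standard model of a shared representation. The third shows what changes with label noise.

\subsection{Example: a hardest family}\label{sec:hard}

Write points as $x=(u,v_0,v)\in\RR^{k-1}\times\RR\times\RR^D$, and put $\bar u=(1,u)\in\RR^k$. For $\sigma\in\{\pm1\}^D$, let
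\[
H_\sigma=\big\{x\mapsto\sign(v_0+\sigma\cdot v-a\cdot\bar u):\ a\in\RR^k\big\}.
\]
Each $H_\sigma$ thresholds a translate of a $k$-dimensional vector space of functions, so it has VC dimension $k$ \cite{Wenocur81}. Let $\HH$ consist of these classes. We construct tasks that reveal almost nothing about $\sigma$ unless they contain more than $k$ informative examples.

\begin{lemma}[Hiding $k$ Examples]\label{lem:hide}
Let $\varepsilon\in(0,1]$ and $Z\sim\mathrm{Bin}(n,\varepsilon)$. If $m\varepsilon+l\,\EE\big[Z\one[Z>k]\big]\le D/2$, then $R_\HH(l,n,m)\ge\varepsilon/4$.
\end{lemma}
\begin{proof}
\textbf{Step 1.} Draw $\sigma$ uniformly and fix $\Lambda>0$. A task is specified by a $D\times k$ matrix $A$ with independent entries uniform on $[0,\Lambda]$. With probability $1-\varepsilon$, an example is the point $(0,D\Lambda+1,0)$ with label $+1$. Otherwise it is \emph{informative}: draw $u\in[0,1]^{k-1}$, $j\in[D]$ and $y\in\{\pm1\}$ uniformly and independently, and output
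\[
x=(u,\ 0,\ A\bar u+y\sigma_je_j)\qquad\text{with label }y.
\]
The member of $H_\sigma$ with $a=A^\top\sigma$ labels both kinds of example correctly. So the environment is realizable.

\textbf{Step 2.} Consider a training task with $r\le k$ informative examples. Condition on $\sigma$ and on their values $(u_i,j_i,y_i)$. The vectors $\bar u_1,\dots,\bar u_r$ are almost surely linearly independent. Hence some matrix $\Delta$, not depending on $A$ or $\Lambda$, satisfies $\Delta\bar u_i=y_i\sigma_{j_i}e_{j_i}$ for all $i$. The observed vectors are $(A+\Delta)\bar u_i$. The total variation distance between $A+\Delta$ and $A$ tends to zero as $\Lambda\to\infty$.

Modify the experiment by deleting the term $y\sigma_je_j$ in every training task with at most $k$ informative examples. By dominated convergence, this changes the error of every learner by $o(1)$ as $\Lambda\to\infty$, uniformly over learners.

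\textbf{Step 3.} In the modified experiment, let $J$ be the set of indices $j$ that occur in the $m$ labeled test examples or in a training task with more than $k$ informative examples. Then $\EE|J|\le D/2$. So with probability at least $\varepsilon/2$, the query is informative and its index $j$ is outside $J$.

Condition on all randomness except $\sigma$ and the query label $y$. The data are a function of $(\sigma_J,y\sigma_j)$. When $j\notin J$, this pair is independent of $y$. The error is therefore at least $\varepsilon/4$. Let $\Lambda\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}(b)]
Take $\min\{k,m\}$ points $(u_i,0,0)$ with linearly independent $\bar u_i$. Any number of copies of this set are anchored by $(0,v_0,0)$ with label $+1$, for large $v_0$. By \eqref{eq:unseen2}, $R_\HH\gtrsim\min\{1,k/m\}$.

Next, distribute $\min\{D,(l+1)m\}$ of the points $(0,0,e_j)$ among $l+1$ disjoint sets of size at most $m$. Taking $a=0$ and varying $\sigma$ shows that these sets are anchored by $(0,1,0)$ with label $+1$. So $R_\HH\gtrsim\min\{1,D/(ml)\}$.

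If $n\le k$, Lemma~\ref{lem:hide} applies with $\varepsilon=\min\{1,D/(2m)\}$, which finishes this case. If $n>k$, put $q=k+1$. Since $Z\one[Z\ge q]\le q\binom Zq$,
\[
\EE\big[Z\one[Z>k]\big]\le\min\Big\{n\varepsilon,\ q\binom nq\varepsilon^q\Big\}\le\min\Big\{n\varepsilon,\ \Big(\frac{2en\varepsilon}q\Big)^q\Big\}.
\]
Lemma~\ref{lem:hide} therefore applies with
\[
\varepsilon=\frac1{8e}\min\Big\{1,\ \frac Dm,\ \max\Big\{\frac D{nl},\ \frac qn\Big(\frac Dl\Big)^{1/q}\Big\}\Big\}.
\]
Finally, $F_{k,D}\lesssim\min\{1,k/m\}+\min\{1,D/(ml)\}+\varepsilon$.
\end{proof}

\subsection{Example: halfspaces over a linear representation}

For $\Theta\in\RR^{k\times d}$, let $H_\Theta=\{x\mapsto\sign(a\cdot\Theta x+b):a\in\RR^k,\ b\in\RR\}$. The family $\HH^\lin_{d,k}$ of these classes is the main example of \cite{Aliakbarpour24}. Here $k$ is the dimension of the representation, and the classes have VC dimension at most $k+1$.

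\begin{theorem}[Minimax Error for Linear Representations]\label{thm:lin}
For $k,l,m\ge1$, $d\ge2k$ and $n\ge k+2$,
\[
R_{\HH^\lin_{d,k}}(l,n,m)\asymp\min\Big\{1,\ \frac dm,\ \frac km+\frac{dk}{l\min\{n,m\}}+\frac kn\Big(\frac dl\Big)^{1/(k+1)}\Big\}.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{ap:lin}.
\end{proof}

In particular, $d\cdot O(1/\varepsilon)^{k+1}$ tasks of size $k+2$ give error $\varepsilon$ with $O(k/\varepsilon)$ shots. This improves the bound of \cite{Aliakbarpour24} by a power of $1/\varepsilon$ and removes its logarithms, although our learner does not output a representation. The lower bound also applies to learners that do.

\begin{corollary}[Exponentially Many Tasks Are Necessary]
There are universal constants $c,C>0$ with the following property. Let $d\ge Ck$, $0<\varepsilon\le c$ and $n\ge k+2$. Suppose an algorithm outputs $\widehat\Theta$ with $\EE L_Q(H_{\widehat\Theta})\le\varepsilon$ in every realizable environment, using $l$ tasks of size $n$. Then
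\[
l\ge d\Big(\frac{ck}{n\varepsilon}\Big)^{k+1}.
\]
\end{corollary}
\begin{proof}
Apply Lemmas~\ref{lem:base}, \ref{lem:hyper} and~\ref{lem:fixed} to $H_{\widehat\Theta}$, with VC dimension $k+1$ and a grader on $m+1$ points. Bound $f_{k+1}$ by an affine function using \eqref{eq:amgm}. Since $\EE\widehat L(H,S)\le L_Q(H)$, the resulting expected $m$-shot error is at most $72(k+1)/(m+1)+83\varepsilon$. For $m=\lceil k/\varepsilon\rceil$ this is at most $227\varepsilon$. If $\varepsilon$ is small and $d/k$ is large, the minimum in Theorem~\ref{thm:lin} must then be attained by its third entry. Hence $(k/n)(d/l)^{1/(k+1)}\lesssim\varepsilon$.
\end{proof}

Thus there is a transition at task size $n\asymp k/\varepsilon$. Above it, $O(d)$ tasks suffice for prediction error $\varepsilon$. A constant factor below it, $d\,2^{\Omega(k)}$ tasks are needed to reach that error with $O(k/\varepsilon)$ shots, when $d/k$ is large.

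\subsection{Example: noisy environments}

Without realizability, no bounded task size gives vanishing excess error uniformly in $d$. This holds even for one-dimensional representations and arbitrary learners.

\begin{theorem}[Agnostic Lower Bound]\label{thm:noise}
For every $n$ there is $\gamma_n>0$ with the following property. For all $l,m\ge1$, all $d\ge2m$ and every learner, there is an environment $Q$ in which the learner has error at least $\inf_{H\in\HH^\lin_{d,1}}L_Q(H)+\gamma_n$.
\end{theorem}
\begin{proof}
See Appendix~\ref{ap:noise}.
\end{proof}

\section{Conclusion and discussion}

In noiseless classification, the task dimension determines whether meta-learning is possible and the order of the best few-shot error. One more example per task than this dimension is enough to attain that error. Together with the shared dimension, it determines the worst-case trade-off among all three sample sizes.

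The results have limits. Our learners solve finite games of exponential size, and we make no claim about the error of gradient-based methods. The minimax bounds concern expected zero-one loss. The rate in Theorem~\ref{thm:rate} is tight over all families with given $(k,D)$, but a particular family can be easier. Finally, Theorem~\ref{thm:noise} shows that agnostic meta-learning needs growing task sizes, but does not determine how fast they must grow. That rate, and efficient learners for structured families, remain open.

\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:basis}}\label{ap:basis}

The monomials span $\RR^U$, so the greedy selection is a basis. A linear relation on $U$ also holds on $U'$, which gives $\B(U')\subseteq\B(U)$.

Suppose $U$ is nonempty and does not shatter $T$. Every nonempty $C\subseteq U|_T$ then has a member $a$ and a coordinate $j\in T$ such that no other member of $C$ agrees with $a$ on $T\setminus\{j\}$. Starting from $U|_T$, remove such members one at a time. The associated monomial $\one[y_{T\setminus\{j\}}=a_{T\setminus\{j\}}]$ equals one at $a$ and zero on all members removed later. These monomials form a triangular system, so they span all functions on $U|_T$. Hence every monomial with support $T$ agrees on $U$ with a polynomial of degree at most $|T|-1$. It is therefore not in $\B(U)$. \qed

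\subsection{Proof of Lemma~\ref{lem:unseen}}\label{ap:unseen}

Draw a uniform member of the pseudo-cube. Task $i$ puts mass $p$ on each point of $T_i$, labeled by this member, and its remaining mass on $z_i$. The environment is uniform on these $t$ tasks, and it is realizable.

Fix $i$ and $x\in T_i$. Consider the event that the query is the draw $x$ from task $i$, and that this draw occurs nowhere in the labeled data from task $i$. The event is independent of the chosen member. Its probability is at least
\[
\frac pt\,(1-p)^m\Big(1-\frac{\min\{1,np\}}t\Big)^l .
\]
On this event, the data depend only on the other coordinates of the member. Given those coordinates, the query label is uniform on at least two values. Summing over these disjoint events proves \eqref{eq:unseen}.

For \eqref{eq:unseen2}, take $p=1/(m+1)$. Both $(1-p)^m$ and $(1-1/(l+1))^l$ are at least $1/e$, and $2e^2<15$. \qed

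\subsection{Proof of Lemma~\ref{lem:hyper}}\label{ap:hyper}

For $X\sim\mathrm{Bin}(r,1/2)$ we have $\psi_k(r)=-\log_2\Pr[X\le k]$. If $r>k$, this is at least $-\log_2(1-2^{-k-1})\ge2^{-k-1}$. Also $\Pr[X\le k]\le2^k\,\EE2^{-X}=2^k(3/4)^r$, so $\psi_k(r)\ge r/6-k$. Thus $w_k\le\psi_k$.

For admissibility, the case $s\le k$ is immediate. Let $s\ge q:=k+1$, let $Z=|I\cap[s]|$, and put $\lambda=\EE Z=ns/M$. If $\lambda\ge12k$, then $\Psi(s)\ge\lambda/6-k\ge\lambda/12$. This gives $s/M\le12\Psi(s)/n$.

Now let $\lambda<12k$. Summing over $q$-subsets $K$ of $[s]$,
\[
\Pr[Z\ge q]=\sum_K\Pr[K\subseteq I]\ \EE\Big[\tbinom Zq^{-1}\,\Big|\,K\subseteq I\Big].
\]
The probabilities on the right add up to
\[
\binom nq\binom sq\Big/\binom Mq\ \ge\ \Big(\frac{n(s-k)}{qM}\Big)^q .
\]
Given $K\subseteq I$, each of the other $n-q$ members of $I$ lies in $[s]$ with probability at most $s/M$. So the conditional mean of $Z$ is at most $q+\lambda\le13q$. Since $\binom Zq\le(eZ/q)^q$, Jensen's inequality bounds each conditional expectation below by $(13e)^{-q}$. Therefore
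\[
\Psi(s)\ge2^{-q}\Pr[Z\ge q]\ge\Big(\frac{n(s-k)}{26e\,qM}\Big)^q .
\]
Rearrange and use $26e<71$. \qed

\subsection{Proof of Lemma~\ref{lem:fixed}}\label{ap:fixed}

Fix $x$. Let $G_\kappa$ be the set of labelings within Hamming distance $\kappa$ of $H|_x$. For a labeling $y$ at distance $\kappa=n\widehat L(H,(x,y))$, let $g_x(y)$ be the VC dimension of $G_\kappa$. The sets $G_\kappa$ are nested, so $\{g_x\le j\}$ is empty or lies in some $G_\kappa$ of VC dimension at most $j$. By Lemma~\ref{lem:basis}, $g_x$ is a grading.

Suppose $G_\kappa$ shatters $r$ coordinates. Sauer's lemma and the inequality $\binom r{\le j}\le4^j(5/4)^r$ give
\[
2^r\le\binom r{\le k}\binom r{\le\kappa}\le4^{k+\kappa}(25/16)^r .
\]
Since $\log_2(32/25)>1/3$, we get $r/6-k\le\kappa$. Also, $r>k$ forces $\kappa\ge1$. Hence $w_k(r)\le\kappa$. \qed

\subsection{Proof of Theorem~\ref{thm:lin}}\label{ap:lin}

Write $R$ for the minimax error. We use two published results.
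\begin{enumerate}
\item[(i)] Any $t$ sets jointly shattered by $\HH^\lin_{d,k}$ have total size $O(dk+kt)$ \cite{Aliakbarpour24}.
\item[(ii)] If $p\ge v$, then $p$ real polynomials of degree at most $k$ in $v$ variables take at most $(8ekp/v)^v$ sign vectors in $\{-,0,+\}^p$. This is a form of Warren's bound \cite{Goldberg95}.
\end{enumerate}

\textbf{Lower bound.} Take $D=d-k\ge d/2$ in Section~\ref{sec:hard}. Each $H_\sigma$ is contained in the class with representation $x\mapsto(u,v_0+\sigma\cdot v)$. So $R\gtrsim F_{k,d-k}(l,n,m)$. Only the term involving $dk$ remains.

The $k$ copies of $\{e_1,\dots,e_d\}$ are anchored by the origin with label $+1$: row $i$ of $\Theta$ labels copy $i$, with $b=0$. Apply \eqref{eq:unseen} with $t=k$ and $p=\min\{1/d,\,1/(2m),\,k/(2nl)\}$. This gives
\[
R\ge pd/8\gtrsim\min\{1,\ d/m,\ dk/(nl)\}.
\]
Next, cut the copies into at least $dk/(2s)$ pieces of size $s=\min\{d,m\}$. Use as many pieces as possible among $l+1$ sets, and leave the other sets empty. The total size is at least $\min\{(l+1)s,\,dk/2\}$. By \eqref{eq:unseen2}, $R\gtrsim\min\{1,\,d/m,\,dk/(ml)\}$. Together these bounds give the claim.

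\textbf{Upper bound.} All hypotheses are halfspaces in $\RR^d$, so ignoring the training tasks gives $R\le(d+1)/(m+1)$. If $m<k+2$, the claimed rate is at least $1/2$. If $n>m\ge k+2$, we discard examples and use \eqref{eq:amgm}. So assume $k+2\le n\le m$.

\textbf{Step 1.} We use one example of each task as a tag, which lowers the task dimension to at most $k$. The new domain is $(\X\times\Y)\times\X$. For a labeled example $z$ and $h\in H_\Theta$ correct on $z$, define $h^z(z',x)=h(x)$ if $z'=z$, and $h^z(z',x)=+1$ otherwise. Let $H'_\Theta$ consist of all such $h^z$, and let $\HH'$ be the family of these classes.

Attach the first example $z$ of each sample to its other examples. This turns a realizable environment into one realizable by $\HH'$. Indeed, if $h_1,h_2,\dots$ have summable errors on a task, then almost surely all but finitely many are correct on $z$. Hence $R\le R_{\HH'}(l,n-1,m-1)$.

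\textbf{Step 2.} We show that $D_k(\HH')\le C_1^kd$ for a universal $C_1\ge1$. Suppose $\HH'$ jointly shatters $t\ge d$ sets of size $k+1$. Each set can be labeled entirely $-1$, so its points share one tag $(x_0,y_0)$. Let $x_1,\dots,x_{k+1}$ be these points, fix $\Theta$, and put $v_j=(\Theta x_j,1)\in\RR^{k+1}$. There is a nontrivial relation
\[
c_0y_0v_0+\sum_{j=1}^{k+1}c_jv_j=0,\qquad c_0\ge0 .
\]
No member of $H_\Theta$ that is correct on the tag labels every $x_j$ by $\sign(c_j)$. Otherwise, a small increase of the bias would make all its inequalities strict, and the inner product of $(a,b)$ with the relation would be positive.

By Cramer's rule, the relation can be chosen so that the signs of its coefficients are determined by the signs of the minors of the matrix $(y_0v_0,v_1,\dots,v_{k+1})$. There are at most $2^{2k+3}$ minors, each of degree at most $k$ in the entries of $\Theta$. Once all their signs are fixed, each of the $t$ sets has a fixed missing labeling. By (ii),
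\[
2^{(k+1)t}\le\big(8e\,2^{2k+3}\,t/d\big)^{dk}\,(2^{k+1}-1)^t .
\]
With $\tau=t/d$, this implies $\tau\le k2^{k+1}\ln(8e\,2^{2k+3}\tau)$. Since $\ln x\le\sqrt x$, we get $\tau\le8e\,k^22^{4k+5}$. Inequality \eqref{eq:DN} gives the claim.

\textbf{Step 3.} If $l>C_1^kd$, put $u=C_1^kd/l<1$. Then $u\le u^{1/(k+1)}\le C_1(d/l)^{1/(k+1)}$. Theorem~\ref{thm:master} and Lemma~\ref{lem:hyper}, applied to $\HH'$, give
\[
R\lesssim\frac km+\frac kn\Big(\frac dl\Big)^{1/(k+1)}.
\]
If $l\le C_1^kd$, then \eqref{eq:linear} and (i) give $R\lesssim dk/(nl)+k/n$. This suffices because $(d/l)^{1/(k+1)}\ge1/C_1$. \qed

\subsection{Proof of Theorem~\ref{thm:noise}}\label{ap:noise}

\textbf{Step 1.} For $\sigma\in\{\pm1\}^d$, let $\nu_\sigma$ be the law of $(e_j,\sigma_j)$ with $j$ uniform in $[d]$. Put $P(\nu,\alpha)=(1-\alpha)\delta_{(0,+1)}+\alpha\nu$. Let $G_{\sigma,\alpha}$ be the environment that picks $P(\nu_{\xi\sigma},\alpha)$ with a uniform sign $\xi$. It is realized by the representation $x\mapsto\sigma\cdot x$.

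Let $\mu_\sigma(\alpha)$ be the law of an $n$-sample from $G_{\sigma,\alpha}$. This is a polynomial of degree at most $n$ in $\alpha$, with signed measures as coefficients. Its constant and linear coefficients do not depend on $\sigma$, because $\EE_\xi\nu_{\xi\sigma}$ does not. By interpolation, every other coefficient is a linear combination of $\mu_\sigma(0),\mu_\sigma(1/n),\dots,\mu_\sigma(1)$, with weights depending only on $n$.

\textbf{Step 2.} Define $\mu_{\sigma,s}(\alpha)$ in the same way, but replace $\nu_{\xi\sigma}$ in each task by the empirical measure of $s$ independent draws from it. Suppose $r\le n$ examples come from this empirical measure. Their indices in $[s]$ induce a given partition into $b$ blocks with probability $s(s-1)\cdots(s-b+1)/s^r$. Hence $\mu_{\sigma,s}(\alpha)$ is a polynomial of degree less than $n$ in $1/s$, with constant term $\mu_\sigma(\alpha)$. So $\mu_\sigma(\alpha)$ is a linear combination of $\mu_{\sigma,1}(\alpha),\dots,\mu_{\sigma,n}(\alpha)$, with weights depending only on $n$.

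Let $\Gamma$ be the following environment. Pick $\alpha\in\{0,1/n,\dots,1\}$ and $s\in[n]$ uniformly. Draw $s$ independent uniform members of $\{e_1,\dots,e_d\}\times\{\pm1\}$, with empirical measure $\hat\nu$, and output $P(\hat\nu,\alpha)$. The law of $s$ draws from $\nu_{\xi\sigma}$ has density at most $2^s$ with respect to these uniform draws. It follows that, for every $\varepsilon\in[0,1]$,
\[
\mu_\sigma(\varepsilon)=\mu^0(\varepsilon)+\varepsilon^2\int P^{\otimes n}\,\varphi_{\sigma,\varepsilon}(P)\,d\Gamma(P),\qquad|\varphi_{\sigma,\varepsilon}|\le K.
\]
Here $K\ge1$ depends only on $n$, and $\mu^0(\varepsilon)$ consists of the constant and linear terms. It has total mass one, so $\int\varphi_{\sigma,\varepsilon}\,d\Gamma=0$.

\textbf{Step 3.} Take $\varepsilon=1/(16K)$ and define the environment
\[
Q_\sigma=\frac{G_{\sigma,\varepsilon}+\varepsilon^2(K-\varphi_{\sigma,\varepsilon})\Gamma}{1+K\varepsilon^2}.
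\]
The law of an $n$-sample from $Q_\sigma$ does not depend on $\sigma$. The class with representation $x\mapsto\sigma\cdot x$ has loss at most $K\varepsilon^2=\varepsilon/16$.

Draw $\sigma$ uniformly. The training data are then independent of $\sigma$. With probability at least $1/2$, the test task comes from $G_{\sigma,\varepsilon}$. In that case, since $d\ge2m$, the query is a point $e_j$ absent from the $m$ labeled examples with probability at least $\varepsilon/2$. Its label is then uniform given the data. So the average error is at least $\varepsilon/8$, and the theorem holds with $\gamma_n=\varepsilon/16$. \qed

\end{document}
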